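# CASCADE KERNELS FOR DENSITY ESTIMATION ON IRREGULAR SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise density estimation up to the boundary of a known bounded support in $\mathbb R^d$, $d\ge2$. If the support has volume of order $r^\nu$ within distance $r$ of the point, the expected rate for smoothness $\beta$ is $n^{-2\beta/(2\beta+\nu)}$. For densities having a smooth extension, we prove that this rate is minimax at any fixed point of a subanalytic support, and that it fails for every $\beta>1$ on a suitably bent cusp. On $s$-John supports, we obtain the rate $n^{-2b/(2b+\nu)}$, where $\nu=1+s(d-1)$ and $b$ is given by a product with one factor for each order of derivative. This is the exact worst-case rate when $\beta\le d$. For $\beta>d$ our two bounds differ, but for $s>1$ both give an effective smoothness sublinear in $\beta$. The estimator uses one bandwidth for each order of derivative. It adapts to $\beta$ in a bounded range at a logarithmic cost.

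**Keywords.** Adaptive estimation. Boundary effects. John domains. Minimax rates. Subanalytic sets.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with a common density $f$, which vanishes outside a known set $S\subset\mathbb R^d$ and has Hölder smoothness $\beta$ on it. At a fixed interior point, the minimax mean squared error has order $n^{-2\beta/(2\beta+d)}$. We ask what accuracy remains possible up to the boundary when $S$ is irregular.

On an interval or a cube, boundary corrections restore the interior rate, see Jones (1993), Cheng *et al.* (1997) and Bertin *et al.* (2019). Our starting point is the method of Comte and Genon-Catalot (2012) for the half-line. It has two features that one would like to keep in any dimension. The rate depends only on the smoothness of $f$ inside its support. High orders are reached by combining nonnegative kernels of comparable widths with bounded signed coefficients.

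In higher dimension, a support may have cusps, near which there are few observations. If its volume within distance $r$ of the point has order $r^\nu$, balancing $r^{2\beta}$ against $1/(nr^\nu)$ suggests the rate $n^{-2\beta/(2\beta+\nu)}$. We call this the *volume rate*. Bertin *et al.* (2025) established it on polynomial sectors for $\beta\le1$. The closest work to ours is Bertin and Klutchnikoff (2026). They obtain the volume rate for all $\beta$ under a Bernstein–Markov inequality for polynomials, which they verify when $S$ has an anisotropic tangent cone. They also treat two examples outside this setting: an exponential cusp and, for $\beta\le2$, a ladder on which the rate oscillates. For a general support, the theory of Donoho and Liu (1991) reduces the problem to a modulus of continuity, but leaves this modulus to be computed.

We compute the worst case over a classical family of irregular sets, the $s$-John domains (Smith and Stegenga (1990), Hajłasz and Koskela (1998)). These may have cusps of width $r^s$ at distance $r$ from the tip, and the cusps may bend. Put $\nu=1+s(d-1)$ and write $\beta=k+\tau$, with $k$ an integer and $0<\tau\le1$. Define $b=b(\beta)$ by

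$$\nu+2b=\nu\Big(1+\frac{2\tau}{\nu+2ks}\Big)\prod_{m=0}^{k-1}\Big(1+\frac{2}{\nu+2ms}\Big).\tag{1}$$

Our main result is that the rate $n^{-2b/(2b+\nu)}$ is attained uniformly on every $s$-John support, and that for $\beta\le d$ it cannot be improved over this family. If $s=1$, the product telescopes and $b=\beta$. If $s>1$ and $\beta>1$, then $b<\beta$. For instance, when $d=s=\beta=2$, a straight cusp gives $n^{-4/7}$, whereas the worst-case rate is $n^{-8/15}$.

The idea is the following. A local average is biased because its kernel is not centred at the point. Removing this bias requires an estimate of the gradient. In a thin cusp the gradient is hard to estimate, so it needs a much longer window. Its own bias is corrected with second derivatives taken from a still longer window, and so on. The lower bound uses a cusp which turns through a right angle at the end of each of these windows.

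Bias correction with a pilot bandwidth is a familiar device, see e.g. Calonico *et al.* (2014), and our equations are an averaged form of Abel–Gontcharoff interpolation. In analysis, bent and straight cusps are known to have different higher order Sobolev embeddings (Besov (2001), Labutin (2001)). We know of no earlier appearance of (1).

Section 2 defines the supports and the estimator. Section 3 gives the upper and lower bounds, and an adaptive procedure. The upper bound also covers arbitrary Borel supports under a volume condition alone. In Section 4, we prove the volume rate on subanalytic supports. Section 5 contains concluding remarks, and all proofs are in Section 6.

## 2. Definition of supports and estimators

### 2.1. Assumptions and notation

Throughout, $d\ge2$, $B(x,r)$ is the open Euclidean ball and $|E|$ is the Lebesgue measure of $E$. The vector $\nabla^mg$ of partial derivatives of order $m$ is measured in the maximum norm, and $\operatorname{osc}_U G=\sup_{y,z\in U}|G(y)-G(z)|$.

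For a connected open set $\Omega$, let $\rho_\Omega(y,z)$ be the infimum of the lengths of paths joining $y$ to $z$ in $\Omega$. With $\beta=k+\tau$ as above, $H(\Omega,\beta,L)$ is the set of $g\in C^k(\Omega)$ such that

$$|\nabla^mg|\le L\quad(0\le m\le k),\qquad|\nabla^kg(y)-\nabla^kg(z)|\le L\rho_\Omega(y,z)^\tau.$$

We use two classes of densities $f=g\mathbf 1_S$. In $\Sigma^{\rm int}(S,\beta,L)$, we require $g\in H(S,\beta,L)$. In the smaller class $\Sigma^{\rm ext}(S,\beta,L)$, we require $g\in H(\mathbb R^d,\beta,L)$, and $f(x)$ means $g(x)$ at boundary points. The first class lets $f$ take different values on the two sides of a narrow gap in $S$.

We work under either of the following assumptions, in which $0<c\le1$.

- **(H1)** ($s$-John support, $s\ge1$.) The set $S$ is bounded and open, and contains a ball $B(x_*,c)$. Each $x\in S$ is joined to $x_*$ by a curve $\gamma$, parametrized by arc length from $x$, such that $B(\gamma(t),ct^s)\subset S$ for all $t$. In this case $x$ is any point of $S$, and we set $\nu=1+s(d-1)$, $\Omega=S$, $\Sigma=\Sigma^{\rm int}$.

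- **(H2)** (Volume condition at $x$, $\nu\ge d$.) The set $S$ is bounded and Borel, and $|S\cap B(x,r)|\ge cr^\nu$ for $0<r\le1$. In this case we set $s=\nu-d+1$, $\Omega=\mathbb R^d$, $\Sigma=\Sigma^{\rm ext}$.

Bounded Lipschitz domains and the von Koch snowflake satisfy (H1) with $s=1$. A bounded domain which is locally the epigraph of a Hölder function with exponent $1/s$ satisfies (H1).

Under either assumption, put $\nu_m=\nu+2ms$ and

$$\theta_0=1,\qquad\theta_{m+1}=\theta_m\,\frac{\nu_m+2}{\nu_{m+1}}.$$

This sequence is nonincreasing. Let $b$ be the continuous function with $b(0)=0$ and slope $\theta_m$ on $[m,m+1]$. By induction,

$$\nu+2b(m)=\nu_m\theta_m=\nu\prod_{i<m}(1+2/\nu_i),\tag{2}$$

so $b$ is the function defined in (1). Thus the derivative of order $m+1$ counts only for a fraction $\theta_m$ of a derivative. By (2), $b(\beta)\asymp\beta^{1/s}$ as $\beta\to\infty$.

### 2.2. Kernels for derivatives

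Fix the point $x$ and let $U_r=\{y\in\Omega:\rho_\Omega(x,y)<4r\}$.

**Lemma 2.1.** *Assume* (H1) *or* (H2)*. For $0<r\le1$ and each multi-index $\alpha$ with $|\alpha|=m$, there is a function $K_{\alpha,r}$, vanishing outside $S$, such that*

$$\|K_{\alpha,r}\|_\infty\le Cr^{-\nu-ms},\qquad\|K_{\alpha,r}\|_1\le Cr^{-ms},\tag{3}$$

*and, for all $g\in C^m(\Omega)$ and $y\in U_r$,*

$$\Big|\int K_{\alpha,r}\,g-\partial^\alpha g(y)\Big|\le C\operatorname{osc}_{U_r}\nabla^mg.\tag{4}$$

*The constant $C$ depends only on $d,m,s,c$.*

The construction is explicit, see Section 6.1. Under (H1), it differentiates a mixture of small bumps placed in $S$. Under (H2), it averages divided differences.

### 2.3. The cascade estimator

Given an order $k$ and $0<h\le1$, define the bandwidths $r_m=h^{\theta_m}$, so that $h=r_0\le\dots\le r_k\le1$. For $|\alpha|\le k$, set

$$\Lambda_\alpha g=\int K_{\alpha,r_{|\alpha|}}\,g,\qquad\hat\Lambda_\alpha=\frac1n\sum_{i=1}^nK_{\alpha,r_{|\alpha|}}(X_i).$$

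By (4), $\Lambda_\alpha P=\partial^\alpha P$ if $P$ is a polynomial of degree at most $|\alpha|$. Hence $P\mapsto(\Lambda_\alpha P)_{|\alpha|\le k}$ is injective on polynomials of degree at most $k$, and therefore bijective.

**Definition 2.1.** *Let $\hat P$ be the polynomial of degree at most $k$ such that $\Lambda_\alpha\hat P=\hat\Lambda_\alpha$ for all $|\alpha|\le k$. The cascade estimator is $\hat f_{k,h}(x)=\hat P(x)$.*

The system is triangular and is solved from the highest degree downwards. By linearity, $\hat f_{k,h}(x)=n^{-1}\sum_i\mathbf K_{k,h}(X_i)$ for a kernel $\mathbf K_{k,h}$ which depends on $x$.

## 3. Pointwise estimation

### 3.1. Mean squared error

**Proposition 3.1.** *Assume* (H1) *or* (H2)*, and let $\beta=k+\tau$. For all $g\in H(\Omega,\beta,L)$,*

$$\Big|\int\mathbf K_{k,h}\,g-g(x)\Big|\le CLh^{b(\beta)},\qquad\|\mathbf K_{k,h}\|_2^2+\|\mathbf K_{k,h}\|_\infty\le Ch^{-\nu},$$

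*where $C$ depends only on $d,k,s,c$.*

The variance is at most $L\|\mathbf K_{k,h}\|_2^2/n$, which gives the following bound.

**Theorem 3.1.** *Assume* (H1) *or* (H2)*. Let $\beta=k+\tau>0$, $b=b(\beta)$ and $h=n^{-1/(2b+\nu)}$. Then, for all $n$,*

$$\sup_{f\in\Sigma(S,\beta,L)}\mathbb E\big(\hat f_{k,h}(x)-f(x)\big)^2\le C(L+L^2)\,n^{-2b/(2b+\nu)},$$

*where $C$ depends only on $d,k,s,c$. Under* (H1)*, the bound is uniform in $x\in S$.*

For $s=1$, this is the interior rate.

### 3.2. Lower bounds

We state lower bounds for the smaller class, so that they apply to both. With the infimum over all estimators, let

$$\mathcal R_n(S,x)=\inf_T\ \sup_{f\in\Sigma^{\rm ext}(S,\beta,L)}\mathbb E\big(T-f(x)\big)^2.$$

**Theorem 3.2.** *Let $s>1$ and $\nu=1+s(d-1)$. There are a support $S$ satisfying* (H1) *and a point $x_0\in\partial S$, with $|S\cap B(x_0,r)|\asymp r^\nu$ as $r\to0$, such that for all $\beta>0$ and $L\ge1$,*

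$$\liminf_{n\to\infty}\ n^{\frac{2\bar b}{2\bar b+\nu}}\sup_{x\in S}\mathcal R_n(S,x)>0,\qquad\limsup_{n\to\infty}\ n^{\frac{2\bar b}{2\bar b+\nu}}\,\mathcal R_n(S,x_0)>0.$$

*Here $\bar b=b(\beta)$ if $\beta\le d$. If $\beta>d$,*

$$\bar b=\min\big\{b(d)+(\beta-d)\theta_{d-1},\ C_0\beta^\sigma\big\},\qquad\sigma=\log_2\frac{s+3}{s+1}<1,$$

*where $C_0$ depends only on $d$ and $s$.*

For $\beta\le d$, Theorems 3.1 and 3.2 match up to constants. For every $\beta>1$ we have $\bar b<\beta$, so the volume rate fails by a power of $n$.

The bound under (H2) is also sharp for smoothness up to two.

**Proposition 3.2.** *Let $\nu>d$, $s=\nu-d+1$, $1<\beta\le2$ and $L\ge1$. There are supports $S_n$ satisfying* (H2) *at $0$, with $c$ independent of $n$, such that $\mathcal R_n(S_n,0)\gtrsim n^{-2b/(2b+\nu)}$ for large $n$.*

A combination of a fixed number of probability densities with bounded coefficients has bounded $L^1$ norm. The next result shows that such kernels cannot replace the cascade.

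**Proposition 3.3.** *Let $S$ be the support of Theorem 3.2, $1<\beta\le d$ and $L\ge1$. There is $\eta>0$ such that, for large $n$, every estimator $\hat f(x)=n^{-1}\sum_iK_x(X_i)$ with deterministic kernels satisfying $\sup_x\int_S|K_x|\le n^\eta$ has*

$$\sup_{x\in S}\ \sup_{f\in\Sigma^{\rm ext}(S,\beta,L)}\mathbb E\big(\hat f(x)-f(x)\big)^2\ge n^\eta\,n^{-2b/(2b+\nu)}.$$

### 3.3. Selection of the order and of the bandwidth

Suppose that $L\ge1$ is known, and that $\beta\le\ell+1$ for a known integer $\ell$. Set

$$v(h)=\Big(\frac{\log n}{nh^\nu}\Big)^{1/2},\qquad\mathcal H_n=\{h=2^{-j}:\ j\ge0,\ v(h)\le1\}.$$

Proposition 3.1 gives no bias bound when the order is too high, so we tie the order to the bandwidth. Let $k(h)$ be the largest $j\in\{1,\dots,\ell\}$ with $h^{b(j)}>v(h)$, or $0$ if there is none. Write $\hat f_h=\hat f_{k(h),h}(x)$. Following Lepski (1990), define

$$\hat h=\max\big\{h\in\mathcal H_n:\ |\hat f_h-\hat f_{h'}|\le2\kappa v(h')\ \text{ for all }h'\in\mathcal H_n,\ h'\le h\big\}.$$

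Let $\tilde f(x)$ be $\hat f_{\hat h}$ truncated to $[0,L]$.

**Theorem 3.3.** *Assume* (H1) *or* (H2)*. There is $\kappa=\kappa(d,\ell,s,c,L)$ such that, for each $\beta\in(0,\ell+1]$ and $n$ large enough,*

$$\sup_{f\in\Sigma(S,\beta,L)}\mathbb E\big(\tilde f(x)-f(x)\big)^2\lesssim\Big(\frac{\log n}n\Big)^{2b/(2b+\nu)},\tag{5}$$

*uniformly in $x\in S$ under* (H1)*.*

*Conversely, let $S$ be the support of Theorem 3.2 and $\beta\le d$. Suppose that an estimator has risk $O(n^{-\zeta})$ at the uniform density, uniformly in $x\in S$, for some $\zeta>2b/(2b+\nu)$. Then its maximal risk over $x\in S$ and $f\in\Sigma^{\rm ext}(S,\beta,L)$ is at least a constant times the right-hand side of (5), for large $n$.*

## 4. Subanalytic supports

The cusp at $x_0$ in Theorem 3.2 turns infinitely often. We now show that no loss occurs at a fixed point of a subanalytic support. This class contains all bounded sets defined by finitely many polynomial inequalities.

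Let $V(r)=|S\cap B(x,r)|$ and $J=\binom{k+d}{d}-1$. As in Comte and Genon-Catalot (2012), we combine probability densities of comparable widths:

$$K_r=\sum_{j=0}^Ja_j(r)\,\frac{\mathbf 1_{S\cap B(x,2^{-j}r)}}{V(2^{-j}r)}.\tag{6}$$

**Theorem 4.1.** *Let $S$ be bounded and subanalytic, and fix $x$ with $V(r)>0$ for all $r>0$. Let $\beta=k+\tau>0$ and $L>1/|S|$. For small $r$, there are coefficients with $\sum_j|a_j(r)|\le4^J$ such that $\int K_rP=P(x)$ for all polynomials $P$ of degree at most $k$. If $\delta_n$ solves $n\delta^{2\beta}V(\delta)=1$, then*

$$\mathcal R_n(S,x)\asymp\delta_n^{2\beta}\qquad(n\to\infty),$$

*and the kernel (6) with $r=2^J\delta_n$ attains this rate.*

If $V(r)\asymp r^\nu$, this is the volume rate. In that case, the Cauchy–Schwarz inequality applied to (6) gives $P(x)^2\le CV(r)^{-1}\int_{S\cap B(x,r)}P^2$ for small $r$. So the pointwise Bernstein–Markov assumption of Bertin and Klutchnikoff (2026) holds automatically on such supports.

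## 5. Discussion and concluding remarks

At a fixed point of a subanalytic support, the local volume determines the rate, and kernels with bounded coefficients suffice. On $s$-John supports with $s>1$, both statements fail, and for $\beta\le d$ the worst-case rate is given by (1).

The results have a deterministic form. Optimizing over $h$ in Proposition 3.1 gives, under (H1),

$$\sup_S|g|\le C\|g\|_{L^2(S)}^{2b/(2b+\nu)},\qquad g\in H(S,\beta,1).$$

For $s>1$ and $\beta\le d$, the functions of Section 6.4 show that this Gagliardo–Nirenberg exponent is optimal.

We have not determined the exact exponent for $\beta>d$ under (H1), nor for $\beta>2$ under (H2). The matching construction needs a new orthogonal direction for each bandwidth, and only $d$ are available. Under (H1), for fixed $d$ and $s>1$, we have shown that the worst-case effective smoothness lies between constant multiples of $\beta^{1/s}$ and $\beta^\sigma$ for large $\beta$. All our estimators use the support, which is assumed known.

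## 6. Proofs

The constants $C$ and $c'>0$ may change from line to line. They never depend on $n$ or on the bandwidths.

### 6.1. Proof of Lemma 2.1

*Case* (H1). Put $w=cr^s/2$. We first find $N\ge r^{1-s}/2$ disjoint balls $B(z_i,w)\subset U_r$.

If $\rho_S(x,x_*)<2r$, take $z_i=x_*+2iwe$ for $0\le2iw\le cr/2$, where $e$ is a unit vector.

Otherwise, by continuity, there are points $z_i=\gamma(t_i)$ with $\rho_S(x,z_i)=r+2iw$, for $0\le2iw\le r$. Since $t_i\ge r$, we have $B(z_i,2w)\subset S$. Two of these points at Euclidean distance less than $2w$ would then be at $\rho_S$-distance less than $2w$, which is impossible. So the balls $B(z_i,w)$ are disjoint, and they lie in $U_r$.

Let $\phi$ be a smooth probability density with compact support in $B(0,1)$, and set

$$\Phi_r=\frac1{Nw^d}\sum_i\phi\Big(\frac{\cdot-z_i}w\Big),\qquad K_{\alpha,r}=(-1)^m\partial^\alpha\Phi_r.$$

As $Nw^d\ge c'r^\nu$, (3) holds. Integration by parts gives $\int K_{\alpha,r}g=\int\Phi_r\,\partial^\alpha g$, whence (4).

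*Case* (H2). We use the divided difference argument from sublevel set estimates (Carbery *et al.* (1999)). Let $E=S\cap B(x,r)$ and fix a unit vector $e$. For $z\in e^\perp$, let $\lambda(z)$ be the length of $E_z=\{t:z+te\in E\}$. Put

$$w=\frac{|E|}{2(2r)^{d-1}}\ge c'r^s,\qquad Z=\{z:\lambda(z)\ge w\}.$$

The projection of $B(x,r)$ on $e^\perp$ has measure at most $(2r)^{d-1}$, so $\int_Z\lambda\ge|E|/2$.

Draw $z\in Z$ with density proportional to $\lambda$. Cut $E_z$ into $2m+1$ consecutive parts of equal measure. Draw $t_0,\dots,t_m$ independently and uniformly in the parts of odd rank. Then $|t_i-t_j|\ge w/(2m+1)$ for $i\ne j$, and each point $z+t_ie$ has a density on $E$ bounded by $2(2m+1)/|E|$. Hence the functional

$$g\mapsto m!\ \mathbb E\sum_{i=0}^m\frac{g(z+t_ie)}{\prod_{j\ne i}(t_i-t_j)}$$

has a kernel $K^e$ which vanishes outside $E$ and satisfies (3). By the mean value theorem for divided differences, $\int K^eg$ lies between the infimum and the supremum of $\partial_e^mg$ on $B(x,r)$.

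By polarization, $\partial^\alpha$ is a fixed finite linear combination of operators $\partial_e^m$. The same combination of the kernels $K^e$ satisfies (3) and (4). □

### 6.2. Proof of Proposition 3.1

Put $p_m=r_0\cdots r_{m-1}=h^{b(m)}$, with $p_0=1$.

**Lemma 6.1.** *For all $u\in C^k(\Omega)$,*

$$|u(x)|\le C\sum_{m=0}^kp_m\max_{|\alpha|=m}|\Lambda_\alpha u|+Cp_k\operatorname{osc}_{U_{r_k}}\nabla^ku.$$

*Proof.* Let $E_m=\sup_{U_{r_m}}|\nabla^mu|$. By (4),

$$E_m\le\max_{|\alpha|=m}|\Lambda_\alpha u|+C\operatorname{osc}_{U_{r_m}}\nabla^mu.$$

Let $m<k$. Each point of $U_{r_m}$ is joined to $x$ by a path of length less than $4r_m$, which stays in $U_{r_m}\subset U_{r_{m+1}}$. So the last oscillation is at most $Cr_mE_{m+1}$. Iterate, starting from $|u(x)|\le E_0$. □

Let $P$ be the polynomial of degree at most $k$ with $\Lambda_\alpha P=\Lambda_\alpha g$ for all $|\alpha|\le k$. Then $\int\mathbf K_{k,h}g=P(x)$. Since $\nabla^kP$ is constant, Lemma 6.1 with $u=g-P$ gives

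$$|g(x)-P(x)|\le CLp_kr_k^\tau=CLh^{b(\beta)}.$$

Next, let $(P_\alpha)$ be the basis of polynomials dual to $(\Lambda_\alpha)$. Then $\mathbf K_{k,h}=\sum_\alpha P_\alpha(x)K_{\alpha,r_{|\alpha|}}$, and $|P_\alpha(x)|\le Cp_{|\alpha|}$ by Lemma 6.1. By (3) and (2), a term with $|\alpha|=m$ has squared $L^2$ norm at most $Cp_m^2r_m^{-\nu_m}=Ch^{-\nu}$. Its supremum norm is at most

$$Cp_mr_m^{-\nu-ms}=Ch^{-\nu/2}r_m^{-\nu/2}\le Ch^{-\nu}.\qquad\square$$

### 6.3. A two-point lemma

The next inequality is standard, see Brown and Low (1996). Here $\|\cdot\|_2$ is the norm of $L^2(S)$.

**Lemma 6.2.** *Let $L>1/|S|$, $\psi\in H(\mathbb R^d,\beta,C_1)$ and $\bar\psi=|S|^{-1}\int_S\psi$. Put $a=\min(L-1/|S|,1/|S|)/(2C_1)$. Then*

$$f_0=\mathbf 1_S/|S|,\qquad f_1=f_0+a(\psi-\bar\psi)\mathbf 1_S$$

*belong to $\Sigma^{\rm ext}(S,\beta,L)$. The risks $R_0,R_1$ of any estimator $T$ of $f(x)$ at these densities satisfy*

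$$a\big(\psi(x)-|S|^{-1/2}\|\psi\|_2\big)\le\sqrt{R_1}+\sqrt{R_0}\,\exp\big(na^2|S|\,\|\psi\|_2^2/2\big).\tag{7}$$

*Proof.* Membership follows from $|\psi-\bar\psi|\le2C_1$. The left side of (7) is at most $f_1(x)-f_0(x)$, hence at most $\mathbb E_1|T-f_1(x)|+\mathbb E_1|T-f_0(x)|$. Apply the Cauchy–Schwarz inequality to each term. For the second, use that the likelihood ratio has second moment at most $(1+a^2|S|\,\|\psi\|_2^2)^n$ under $f_0$. □

In particular, $\mathcal R_n(S,x)\gtrsim\psi(x)^2$ whenever $n\|\psi\|_2^2=O(1)$ and $\|\psi\|_2=o(\psi(x))$.

### 6.4. Proof of Theorem 3.2

#### 6.4.1. Staircases

A *type* consists of an integer $q\ge0$, a number $\omega\in\{1,\nu\}$, and integers $m_i,\mu_i$, $1\le i\le q$, of one of the following forms:

- (A) $q\le d-1$, $m_i=1$ and $\mu_i=i$;
- (B) $m_i=\mu_i=2^{i-1}$.

The value $\omega=1$ is used only for Proposition 3.3. Set $\mu_0=0$, $M_i=m_1+\dots+m_i$, $\omega_i=\omega+2(s-1)\mu_i$, and

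$$\vartheta_0=1,\qquad\vartheta_i=\vartheta_{i-1}\,\frac{\omega_{i-1}+2M_i}{\omega_i+2M_i}.\tag{8}$$

In this section $r_i=h^{\vartheta_i}$. As $s>1$, the $\vartheta_i$ decrease strictly. We take $h$ dyadic and so small that $r_i\ge2r_{i-1}$.

Let $e_0,e_1,\dots$ be the coordinate vectors, repeated with period $d$. The *staircase* starting at $y_0$ has legs

$$I_i=[y_i,y_{i+1}],\qquad y_{i+1}=y_i+r_ie_i,\qquad0\le i\le q.$$

Let $T_i$ be the $(3r_i)^s$-neighbourhood of $I_i$. Then $|T_i|\le Cr_i^\nu$.

#### 6.4.2. The perturbation

Define

$$A_j(u)=\frac{(y_j-u)\cdot e_{j-1}}{(y_j-y_0)\cdot e_{j-1}},\qquad P=\prod_{j=1}^qA_j^{m_j},\qquad G_i=\prod_{j=1}^i\Big(\frac{r_i}{r_{j-1}}\Big)^{m_j}.$$

Since $G_i=G_{i-1}(r_i/r_{i-1})^{M_i}$, formula (8) gives

$$G_i^2\,r_i^{\omega_i}=h^\omega,\qquad0\le i\le q.\tag{9}$$

We have $A_j(y_0)=1$ and $|\nabla A_j|\le1/r_{j-1}$. Thus, on $T_i$, $|A_j|\le C$ for $j>i$ and $|A_j|\le Cr_i/r_{j-1}$ for $j\le i$.

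Moreover, $A_j$ vanishes on $I_i$ when $j\le i\le j+d-2$, because $e_j,\dots,e_i$ are orthogonal to $e_{j-1}$. For these $j$, the bound on $T_i$ improves to $Cr_i^s/r_{j-1}$. In both forms (A) and (B), the corresponding exponents $m_j$ add up to at least $\mu_i$. By (9),

$$\sup_{T_i}|P|\le CG_i\,r_i^{(s-1)\mu_i}=C(h/r_i)^{\omega/2}.\tag{10}$$

Let $c_1=1/(4\sqrt d)$. Fix a smooth $\chi$ supported in $B(0,c_1)$, with $0\le\chi\le1$ and $\chi(0)=1$. Put

$$\psi(u)=\varepsilon P(u)\,\chi\Big(\frac{u-y_0}{r_q}\Big),\qquad\varepsilon=\frac{r_q^\beta}{G_q}=h^{\tilde b}.$$

By (9), the exponent $\tilde b$ satisfies

$$2\tilde b+\omega=(2\beta+\omega_q)\vartheta_q.\tag{11}$$

On $B(y_0,r_q)$, both $|A_j|$ and $r_q|\nabla A_j|$ are at most $2r_q/r_{j-1}$. The Leibniz formula gives $|\nabla^j\psi|\le Cr_q^{\beta-j}$ for $j\le k+1$. Hence $\psi\in H(\mathbb R^d,\beta,C_1)$, with $C_1$ independent of $h$. Finally,

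$$\psi(x)=\varepsilon\big(1+O(h^{s-1})\big)\qquad\text{if }|x-y_0|\le h^s.\tag{12}$$

#### 6.4.3. The support

There are countably many types. Let $\gamma_1,\gamma_2,\dots$ list the staircases of all types, with all dyadic $h$ below a threshold depending on the type.

Let $\gamma_0$ be an infinite concatenation of staircases, accumulating at its initial point. We choose it so that each type occurs infinitely often, and so that a staircase with parameter $h$ is preceded by a total length at most $h^s$. This is possible by taking rapidly decreasing parameters.

Double the length of each curve by adding a final segment in the positive direction of the last coordinate. Parametrize $\gamma_j$ by arc length on $[0,\lambda_j]$. With small enough parameters and thresholds, $\sum_j\lambda_j\le1$. Translate the curves so that their endpoints $z_j$ lie in $[-2,2]\times\{0\}^{d-1}$ and the balls $B(z_j,2\lambda_j)$ are disjoint. Define

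$$S=Q\cup\bigcup_{j\ge0}\ \bigcup_{0<t\le\lambda_j}B\big(\gamma_j(t),c_1t^s\big),\qquad Q=(-4,4)^{d-1}\times(0,8).$$

*The set $S$ satisfies* (H1). Let $x_*$ be the centre of $Q$. Points of $Q$ are joined to it by segments.

From a point of $B(\gamma_j(t_0),c_1t_0^s)$, go straight to the centre of this ball. On the way, the distance to $\partial S$ is at least the length travelled. Then follow $\gamma_j$. On reaching $\gamma_j(t)$, the length travelled is at most $t$ and the distance to $\partial S$ is at least $c_1t^s$.

From $z_j$, go vertically to height $1$. At height $t$, the length travelled is at most $\lambda_j+t$, and the distance to $\partial S$ is at least $\max(c_1\lambda_j^s/2,t)$. Finish with the segment to $x_*$, which stays at distance at least $1$ from $\partial S$.

*The volume at $x_0=\gamma_0(0)$.* All coordinates are nondecreasing along the curves, so

$$|\gamma_j(t)-\gamma_j(t')|\ge4c_1|t-t'|.\tag{13}$$

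Thus $x_0\in\partial S$. For small $r$, the set $S\cap B(x_0,r)$ is covered by the balls along $\gamma_0$ with $t\le r/(3c_1)$, and it contains those with $r/4\le t\le r/2$. By (13), both unions have volume of order $r^{1+s(d-1)}=r^\nu$.

*For each staircase in each curve $\gamma_j$, the function $\psi$ vanishes on $S\setminus\bigcup_iT_i$.* Write $y_0=\gamma_j(t_0)$, with $t_0\le h^s$. The ball $B(y_0,c_1r_q)$ misses $Q$ and lies in $B(z_j,2\lambda_j)$, so only the balls along $\gamma_j$ matter. There are three cases.

- If $t\le t_0$, the ball centred at $\gamma_j(t)$ lies in $T_0$.
- If $\gamma_j(t)\in I_i$, then $t\le3r_i$ and the ball lies in $T_i$.
- Beyond the staircase, $t-t_0\ge r_q\ge t_0$. By (13), $|\gamma_j(t)-y_0|\ge2c_1t$, so the ball misses $B(y_0,c_1r_q)$.

#### 6.4.4. Conclusion

Take $\omega=\nu$. From (10) and $|T_i|\le Cr_i^\nu$,

$$\|\psi\|_2^2\le C\varepsilon^2h^\nu=Ch^{2\tilde b+\nu}.\tag{14}$$

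If $h\asymp n^{-1/(2\tilde b+\nu)}$, then (12), (14) and Lemma 6.2 give

$$\mathcal R_n(S,x)\gtrsim n^{-2\tilde b/(2\tilde b+\nu)}\qquad\text{for }x\in\bar S,\ |x-y_0|\le h^s.$$

For every large $n$, such a staircase occurs among the $\gamma_j$, $j\ge1$, and we take $x=\gamma_j(h^s)\in S$. For infinitely many $n$, one occurs in $\gamma_0$, and we take $x=x_0$. It remains to choose a type with $\tilde b\le\bar b$.

In form (A), $\omega_i+2M_i=\nu_i$ and $\omega_{i-1}+2M_i=\nu_{i-1}+2$, so $\vartheta_i=\theta_i$. By (11) and (2),

$$\tilde b=b(q)+(\beta-q)\theta_q.$$

If $\beta\le d$, take $q=k$, which gives $\tilde b=b(\beta)$. If $\beta>d$, the choice $q=d-1$ gives the first term in $\bar b$.

In form (B), for $i\ge2$,

$$\frac{\vartheta_i}{\vartheta_{i-1}}=\frac{\nu-2+(s+3)2^{i-1}}{\nu-2+(s+1)2^i}=\frac{s+3}{2(s+1)}\big(1+O(2^{-i})\big).$$

Choose $q$ with $2^q\le\beta<2^{q+1}$. Then (11) gives $\tilde b\le C_0\big(\frac{s+3}{s+1}\big)^q\le C_0\beta^\sigma$, with $C_0=C_0(d,s)$. □

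### 6.5. Proof of Proposition 3.2

Let $h=n^{-1/(2b+\nu)}$ and $r_1=h^{\theta_1}$. Since $s\theta_1\ge1$, we have $r_1^s\le h$. Write $u=(u_1,u')$, and let $S_n$ be the intersection of $(-1,1)^d$ with

$$\big\{0<u_1<h,\ |u'|<u_1^{(\nu-1)/(d-1)}\big\}\ \cup\ \big\{|u_1-h|<r_1^s\big\}\ \cup\ \big\{|u|>r_1\big\}.$$

The bound $|S_n\cap B(0,r)|\ge c'r^\nu$ is provided by the first set for $r\le4h$, by the second for $4h\le r\le2r_1$, and by the third for $2r_1\le r\le1$. Also $2\le|S_n|\le2^d$ for large $n$.

Put $\varepsilon=hr_1^{\beta-1}=h^b$ and $\psi(u)=\varepsilon(1-u_1/h)\chi(u/r_1)$. As in Section 6.4.2, $\psi\in H(\mathbb R^d,\beta,C_1)$. Since $r_1^{\nu+2s}=h^{\nu+2}$,

$$\|\psi\|_2^2\le C\varepsilon^2\big(h^\nu+h^{-2}r_1^{\nu+2s}\big)\le C/n.$$

Lemma 6.2 concludes. □

### 6.6. Proof of Proposition 3.3

Use form (A) with $q=k\ge1$ and $\omega=1$. Then $\tilde b=\vartheta_0+\dots+\vartheta_{k-1}+\tau\vartheta_k$. The ratios in (8) increase strictly with $\omega$, so $\tilde b<b(\beta)$.

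Take a curve $\gamma_j$, $j\ge1$, of this type with $h\asymp n^{-1/(2\tilde b+\nu)}$, and let $x=\gamma_j(h^s)$. Put $\delta=(1-\vartheta_1)/2\in(0,1/2)$. By (10), $|\psi|\le C\varepsilon$ on $T_0$ and $|\psi|\le C\varepsilon h^\delta$ on $S\setminus T_0$. In particular, $|\bar\psi|\le C\varepsilon h^\delta$.

Choose $\eta$ so small that $n^\eta h^\delta\to0$. The biases of $\hat f(x)$ at $f_1$ and $f_0$ then differ by

$$a\Big(\int_{S\cap T_0}K_x\psi-\varepsilon+o(\varepsilon)\Big).$$

So either one of them is at least $a\varepsilon/8$ in absolute value, or $\int_{S\cap T_0}|K_x|\ge c'$. In the second case $\int_SK_x^2\ge c'h^{-\nu}$, while $(\int_SK_x)^2\le n^{2\eta}=o(h^{-\nu})$. The variance under $f_0$ is then at least $c'/(nh^\nu)$.

In both cases the maximal risk is at least $c'n^{-2\tilde b/(2\tilde b+\nu)}$. Since $\tilde b<b$, decreasing $\eta$ gives the result. □

### 6.7. Proof of Theorem 3.3

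Let $h^*$ be the largest element of $\mathcal H_n$ not exceeding $(\log n/n)^{1/(2b+\nu)}$. For $h\le h^*$ we have $h^{b(\beta)}\le v(h)$. As $b$ is increasing, this forces $k(h)\le k$.

If $k(h)=k$, the bias of $\hat f_h$ is at most $CLv(h)$ by Proposition 3.1. If $k(h)<k$, then $g\in H(\Omega,k(h)+1,\sqrt d\,L)$. The bias is then at most $CLh^{b(k(h)+1)}\le CLv(h)$, by the maximality of $k(h)$.

The Bernstein inequality, Proposition 3.1 and $v(h)\le1$ give, for $\kappa$ large enough,

$$\mathbb P\big(|\hat f_h-f(x)|>\kappa v(h)\big)\le2n^{-2},\qquad h\in\mathcal H_n,\ h\le h^*.$$

Outside these $O(\log n)$ events, $\hat h\ge h^*$, and so $|\tilde f(x)-f(x)|\le3\kappa v(h^*)$. On these events the error is at most $L$. This proves (5).

For the converse, use form (A) with $q=k$, $\omega=\nu$ and $h^{2b+\nu}\asymp\eta\log n/n$. By (14), the exponential in (7) is at most $n^{C\eta}$. If $\eta$ is small enough, the last term of (7) is $o(\varepsilon)$. Hence $R_1\gtrsim\varepsilon^2$, as claimed. □

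### 6.8. Proof of Theorem 4.1

We use two published results. First, the functions $r\mapsto\int_{S\cap B(x,r)}(y-x)^\alpha dy$ are finite sums of products of globally subanalytic functions and their logarithms (Comte, Lion and Rolin (2000); Cluckers and Miller (2011)). They are therefore definable in the structure $\mathbb R_{\rm an,exp}$. Second, this structure is o-minimal (van den Dries and Miller (1994)).

Consequently, the germs at $0^+$ of definable functions form a field $\mathcal F$, stable under $r\mapsto r/2$. Each element of $\mathcal F$ has a constant sign near $0$ and a limit in $[-\infty,+\infty]$. The next lemma shows that the extrapolation algorithm of Brezinski (1980) is stable in $\mathcal F$.

**Lemma 6.3.** *Let $F_1,\dots,F_J\in\mathcal F$ be $O(r)$ as $r\to0$. For small $r$, there are $a_0(r),\dots,a_J(r)$ such that*

$$\sum_ja_j(r)=1,\qquad\sum_j|a_j(r)|\le4^J,\qquad\sum_ja_j(r)F_i(2^{-j}r)=0\quad(1\le i\le J).$$

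*Proof.* We argue by induction on $J$, the case $J=0$ being clear. If $F_1=0$, apply the induction hypothesis to the other functions.

Otherwise, $\pi(r)=F_1(r/2)/F_1(r)$ is positive near $0$ and has a limit. This limit is at most $1/2$. If it were larger, $2^j|F_1(2^{-j}r)|$ would tend to infinity with $j$, contrary to $F_1=O(r)$. So $\pi(r)\le3/5$ for small $r$.

Define

$$TF(r)=\frac{F(r/2)-\pi(r)F(r)}{1-\pi(r)}.$$

The two coefficients of $T$ add up to $1$, and their absolute values add up to at most $4$. Moreover $TF_1=0$, while $TF_2,\dots,TF_J$ belong to $\mathcal F$ and are $O(r)$. Apply the induction hypothesis to these functions and compose with $T$. □

Apply the lemma to the $J$ functions

$$F_\alpha(r)=\frac1{V(r)}\int_{S\cap B(x,r)}(y-x)^\alpha dy,\qquad1\le|\alpha|\le k.$$

The resulting kernel (6) reproduces polynomials of degree at most $k$ at $x$. By the Taylor formula, its bias is at most $C4^JLr^\beta$. Its variance is at most $16^JL/(nV(2^{-J}r))$. Taking $r=2^J\delta_n$ gives the upper bound.

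For the lower bound, take $\psi=\delta_n^\beta\chi((\cdot-x)/\delta_n)$ in Lemma 6.2. We have $\|\psi\|_2^2\le\delta_n^{2\beta}V(\delta_n)=1/n$, which is $o(\psi(x)^2)$. □
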